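# Noiseless Completion of Gaussian Rank-Two Matrices Is as Hard as Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a typical low-rank matrix can be completed efficiently whenever its observed entries determine it. Under the learning with errors assumption, the answer is no, already in rank two and without noise. We construct masks on which a matrix with independent Gaussian factors is, with high probability, the only rank-two completion whose entries are not huge. Yet every polynomial-time algorithm has constant relative mean squared error. One further entry makes the masks generically uniquely completable, and the hardness persists when this entry is supplied to a polynomial number of digits. The proof combines the algebra of vanishing minors with a lossiness argument from lattice cryptography.

## 1. Introduction

Filling in the missing entries of a low-rank matrix is a basic step in collaborative filtering, multi-task learning and data imputation. In these applications the set of observed positions, called the mask, is rarely under the learner's control.

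Earlier results can be sorted by which input, the mask or the matrix, is assumed to be benign. Efficient algorithms are known for suitably incoherent matrices when the mask is random (Candès & Recht, 2009), contains a random mask (Cheng & Ge, 2018), or is an expander (Bhojanapalli & Jain, 2014). When both inputs are adversarial, the problem and several relaxations are intractable (Peeters, 1996; Gillis & Glineur, 2011; Hardt et al., 2014; Chawin & Haviv, 2025). These reductions prescribe the values of the entries, so they say nothing about typical matrices.

A third line of work takes an arbitrary mask and a generic matrix (Singer & Cucuringu, 2010; Király & Tomioka, 2012; Király et al., 2015). It gives conditions for identifiability, and algorithms for special masks. To our knowledge, it has remained open whether a typical matrix can be completed efficiently on every mask that identifies it.

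There were reasons to hope so. In rank one, propagation along the mask finds every determined entry. For other problems that are hard in the worst case, generic noiseless data allow a solution by lattice reduction (Zadik et al., 2022; Connelly et al., 2024). The closest cryptographic lower bounds, for Gaussian mixtures and tensor completion, need noise (Bruna et al., 2021; Bangachev et al., 2024).

Our contributions are:

- A statistical–computational gap for noiseless matrix completion with independent Gaussian factors, in the smallest possible rank
- A lower bound for mean squared error as well as exact recovery, with no restriction on the rank of the output
- A method for building linear circuits from the mask alone, without choosing any entry of the matrix

We illustrate the ideas on the partial matrix

$$\begin{pmatrix}1&0&2&*\\0&1&*&2\\1&*&3&3\\ *&1&3&3\end{pmatrix}.$$

It has two completions of rank two, in which the missing entries read $(1,1,1,1)$ and $(2,2,\frac12,\frac12)$ from top to bottom. This pattern, from Example 2.16 of Király & Tomioka (2012), thus stores one bit. Using twofold ambiguities as bits goes back to Saxe (1979).

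We take $n$ such bits and pass them through gadgets that make their effect very small. Other gadgets form about $n/\log n$ weighted sums of the bits. Many additional rows then reveal each sum to $O(\log n)$ digits, which is enough to determine all the bits.

The weights are random, and their low-order digits are nearly uniform. We replace these digits by a pseudorandom matrix that loses information, following the lossiness technique of Peikert & Waters (2008) and Goldwasser et al. (2010). After the replacement, completion is impossible even with unlimited computation. An efficient algorithm cannot notice the replacement, so it must fail on the original distribution too.

## 2. Theory of Hard Masks

### 2.1. Matrix Completion - an Average-Case Problem

**Definition 2.1.** A *Gaussian rank-two matrix* is $A=UV^\top$, where $U,V\in\mathbb R^{N\times2}$ have independent standard normal entries. A *mask* is a set $\Omega\subseteq[N]^2$. A *completion* is a real matrix of rank at most two that agrees with $A$ on $\Omega$.

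An algorithm is a randomized Turing machine. It receives an entry *exactly* if it may read as many binary digits of the entry as its running time permits.

**Problem 2.2.** *Is there a polynomial-time algorithm that completes a Gaussian rank-two matrix on every mask on which this is possible with unlimited computation?*

We use the standard learning with errors assumption. Regev (2009) bases it on the quantum worst-case hardness of approximating lattice problems within polynomial factors.

**Assumption 2.3 (LWE).** Let $k$ and the prime $q$ be polynomially bounded in $\ell$. Let $B\in\mathbb Z_q^{k\times\ell}$ and $y\in\mathbb Z_q^\ell$ be uniform, and let $\eta$ have independent $\mathcal N(0,\ell)$ entries rounded to integers. No polynomial-time algorithm distinguishes $(B,By+\eta \bmod q)$ from a uniform pair with non-negligible advantage.

**Theorem 2.4.** *There are constants $\alpha,c>0$ and, for infinitely many $N$, masks $\Omega\subset\Omega^+\subset[N]^2$ with $4N-4$ and $4N-3$ entries, constructible in polynomial time, such that a Gaussian rank-two matrix $A$ satisfies the following.*

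(i) *With probability $1-o(1)$, $A$ is the only completion on $\Omega$ whose entries are at most $\sqrt N$ in absolute value.*

(ii) *With probability one, $A$ is the only completion on $\Omega^+$.*

(iii) *Assume LWE. Let a polynomial-time algorithm receive the entries on $\Omega$ exactly, and the remaining entry of $\Omega^+$ to $\lfloor N^\alpha\rfloor$ binary places. For large $N$, its output $\hat A$ satisfies*

$$\mathbb P\big(\|\hat A-A\|_{\max}\le 1/N\big)=o(1),\qquad \mathbb P\big(\|\hat A-A\|_F\ge\tfrac1{10}\|A\|_F\big)\ge c.$$

The entries of $A$ are $O(\log N)$ with high probability, so the bound in (i) is generous. Parts (i) and (iii) answer Problem 2.2 for the mask $\Omega$, with no rounding at all.

### 2.2. Matrix Completion - a Linear Circuit

**Notations 2.5.** We name each row and column by its factor vector in $\mathbb R^2$, and write $\varphi$ for the standard Gaussian density on $\mathbb R^2$. The mask has two *anchor* rows $h,\bar h$. Put $e=h^\perp/|h|$, where $\perp$ denotes rotation by a right angle, and call $e\cdot x$ the *height* of a column $x$. A column is *pinned* if it is observed in both anchors, and *loose* if it is observed in $h$ but not in $\bar h$.

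Almost surely, the anchors and two pinned columns give a nonzero observed minor. Hence every completion has a factorization with the true anchors. We always use this factorization and mark its vectors by primes. Pinned columns satisfy $b'=b$. Loose columns satisfy $x'=x+\delta_xe$, and we call $\delta_x$ the *shift* of $x$.

The *view* of a part of the mask consists of its observed entries, together with the vectors of the anchors and of its pinned columns. The view contains everything that an algorithm sees of that part.

**Definition 2.6.** A *tie* $(x,y;z)$ is a new row observed in three loose or pinned columns $x,y,z$. We use the following gadgets.

- A *source* has two pinned columns $b_1,b_2$, a loose output column $x$, a further column $y$, and three rows. Row $g$ is observed in $b_1,b_2,y$. For $l=1,2$, row $u_l$ is observed in $b_l,x,y$.
- A *gate* with inputs $x,y$ consists of a new loose output column $z$ and a tie $(x,y;z)$.
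- A *relay* is a gate whose second input is a new pinned column.
- An *amplifier* applies two relays to its input, and a gate to their outputs.
- A *damper* is an amplifier with the roles of input and output exchanged.
- A *probe* on $x$ consists of a new pinned column $b$ and a new row observed in $x,b$.

**Proposition 2.7.** *Almost surely, a source has exactly two completions. Their outputs have different heights, and both have positive probability given the view.*

*Proof.* The row $g$ is determined. With $f=g^\perp$, every completion has the form $x'=x+\delta e$, $y'=y+\theta f$, $u_l'=u_l+\tau_lb_l^\perp$, where

$$\tau_l\,b_l^\perp\cdot(x+\delta e)+\delta\,u_l\cdot e=0,\qquad \tau_l\,b_l^\perp\cdot(y+\theta f)+\theta\,u_l\cdot f=0 .$$

Almost surely, if one of the four unknowns vanishes, then all do. Otherwise

$$-\frac1{\tau_l}=\frac{b_l^\perp\cdot x/\delta+b_l^\perp\cdot e}{u_l\cdot e}=\frac{b_l^\perp\cdot y/\theta+b_l^\perp\cdot f}{u_l\cdot f}\qquad(l=1,2).$$

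These are two affine equations in $(1/\delta,1/\theta)$. They have a unique solution, with all four reciprocals nonzero, unless some polynomial in the vectors vanishes. The example in the introduction shows that this polynomial is not identically zero.

So the polynomial map from $(x,y,u_1,u_2)\in\mathbb R^8$ to the eight entries involving these vectors is generically two-to-one. By Sard's theorem, both preimages are almost surely regular. Their conditional probabilities are proportional to the Gaussian density divided by the absolute Jacobian, and so are positive. □

We label the two completions by a bit, with $1$ for the higher output.

For a tie $(x,y;z)$ with row $u$, put $X=[x\ y]$. Its *record* is the pair $\lambda=X^{-1}z$, $\mu=X^\top u$. The first part of the next statement is the vanishing-minor step of Király & Tomioka (2012).

**Proposition 2.8.** (a) *In every completion, a tie satisfies $z'=X'\lambda$, and hence $\delta_z=\lambda_1\delta_x+\lambda_2\delta_y$.*

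(b) *The view and the inputs of a gate or damper determine its other vectors. As a function of the shifts of the inputs, the likelihood of the view is proportional to $\prod\varphi(v')$, taken over the new rows and new loose columns. A row observed in only two columns, with matrix $X$, has likelihood $\varphi(u')/|\det X'|$.*

*Proof.* (a) The observed minor on rows $h,u$ and columns $x,y$ is almost surely nonzero. So $h,u'$ are independent and $X'$ is invertible. The vector $z'-X'\lambda$ is orthogonal to $h$ and $u'$, and therefore vanishes. The same minor lets us compute $\lambda$ from the entries. Conversely, the records of a gadget and its pinned columns give its entries, once the products of its inputs with $h$ are known. We may thus compute likelihoods from records.

(b) For a gate, $\lambda$ has density $|\det X|\varphi(z)$ and $\mu$ has density $\varphi(u)/|\det X|$. The determinants cancel. The density of $\mu$ also gives the last assertion.

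A damper with input $x$ and output $z$ has ties $(z,b_1;z_1)$, $(z,b_2;z_2)$ and $(z_1,z_2;x)$. Denote their matrices by $X_l$ and their coefficient vectors by $\lambda^l$. Then $x$ equals $\gamma z$ plus a known combination of $b_1,b_2$, where

$$\gamma=\lambda^3_1\lambda^1_1+\lambda^3_2\lambda^2_1$$

is almost surely nonzero. This determines $z$ and the other vectors.

Changing variables from $(z,z_1,z_2)$ to $(z,\lambda^1,\lambda^2)$ contributes $|\det X_1\det X_2|$. For fixed $\lambda^1,\lambda^2$ we have $\gamma\,dz+X_3\,d\lambda^3=0$, so changing from $z$ to $\lambda^3$ contributes $|\det X_3|/\gamma^2$. The three rows cancel the determinants, and $\gamma$ depends only on the records. □

We need two elementary estimates. First, suppose $X'=X+ed^\top$ and $\epsilon=|d|\,\|X^{-1}\|\le\frac12$. From $X'^\top u'=X^\top u$ we get

$$|u'-u|\le2\epsilon|u|,\qquad |\det X'/\det X-1|\le\epsilon.\tag{1}$$

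Second, call a random variable $Y$ *tame* if $\mathbb E(|Y|^a+|Y|^{-a})<\infty$ for some $a>0$. A nonzero polynomial $P$ of degree $m$ in independent Gaussians satisfies $\mathbb P(|P|\le t\|P\|_2)=O(mt^{1/m})$ (Carbery & Wright, 2001), so it is tame. Products, quotients and roots of tame variables are tame. Only finitely many such functions occur in our gadgets. By Chernoff's bound, a product of $O(\log n)$ independent ones has absolute value in $[n^{-C},n^C]$, for a constant $C$, except with probability $n^{-5}$.

An amplifier with input $x$ and output $z$ multiplies shifts by its *gain* $\gamma$, and a damper divides them by $\gamma$. Put $\hat\gamma=|\gamma|\,|x|/|z|$.

**Proposition 2.9.** (a) *Along a chain of amplifiers or of dampers, the variables $\hat\gamma$ are independent, identically distributed and tame, and $\beta=\mathbb E\log\hat\gamma>0$.*

(b) *Shift the Gaussian input $x$ of a chain of dampers by $\delta$, where $(x,\delta)$ has a fixed law and is independent of the new vectors. Then the sum of $\big||v'|^2-|v|^2\big|$ over the chain is bounded in probability, uniformly in its length.*

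*Proof.* (a) The variable $\hat\gamma$ depends only on directions and is invariant under a common rotation. Its law given either end column is therefore fixed, which gives independence.

Choose orthonormal coordinates with $x=(|x|,0)$. A relay from $x$ with output $(\xi,\eta)$ and pinned column $(b^1,b^2)$ has coefficient

$$\lambda_1=(\xi-\eta\,b^1/b^2)/|x|.\tag{2}$$

Given its input and output, this is Cauchy with centre $\xi/|x|$ and scale $|\eta|/|x|$.

In an amplifier, write $z_l=(\xi_l,\eta_l)$ and $z=(\xi,\eta)=a_1z_1+a_2z_2$. Given the loose columns, $\gamma$ is Cauchy with centre $\xi/|x|$ and scale

$$(|a_1\eta_1|+|a_2\eta_2|)/|x|\ \ge\ |\eta|/|x|.$$

The inequality is strict with positive probability. A Cauchy variable $Y$ with centre $m$ and scale $\sigma$ has $\mathbb E\log|Y|=\frac12\log(m^2+\sigma^2)$. Hence $\beta>0$.

(b) Consider an infinite chain. The shifted matrices $X'$ are almost surely invertible, since their determinants are nonzero rational functions of the records. By the strong law of large numbers, the input of the $l$-th damper shifts by at most $\exp(-\beta l+o(l))$. By tameness and the Borel–Cantelli lemma, its coefficients, vector norms and inverse matrix norms are at most $\exp(o(l))$. By (1), the series converges almost surely. □

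### 2.3. The Mask and Its Identifiability

**Definition 2.10.** Let $n$ be a power of four. The mask $\Omega$ has four parts, with parameters $k\le n$, $L,L'=O(\log n)$ and $M=n^K$, $K\ge2$, fixed below.

1. *Bits.* There are $n$ sources. Each is followed by a chain of $L$ dampers, ending in a column $w_i$.
2. *Adders.* For each $j\le k+2$, apply a relay with pinned column $b_{ji}$ to every $w_i$. Combine the $n$ outputs by a balanced binary tree of gates, with root $r_j$.
3. *Probes.* Put $M$ probes on each of $r_1,\dots,r_k$.
4. *Readout.* Follow each of $r_{k+1},r_{k+2}$ by $L'$ amplifiers, ending in columns $v_1,v_2$. Add $kM$ *payload* rows, each observed in $v_1,v_2$.

Add pinned columns to make the matrix square, so that $N=(2+o(1))kM$. The mask $\Omega^+$ also contains the position $(\bar h,r_1)$.

Every gadget adds two entries per new row or column, so $|\Omega|=4N-4$.

Let $s\in\{0,1\}^n$ be the true bits. By Proposition 2.8, a completion with bits $s$ equals $A$, and a completion with bits $s'$ shifts $r_j$ by

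$$\Delta_j=\sum_i a_{ji}(s'_i-s_i),\qquad a_{ji}=d_i\,\lambda_{ji}\,T_{ji}.\tag{3}$$

Here $d_i$ is the change in the height of $w_i$ when bit $i$ goes from $0$ to $1$. The factor $\lambda_{ji}$ is the relay coefficient, and $T_{ji}$ is the product of the coefficients on the path through the tree. All three are functions of the view.

Condition on all vectors other than the $b_{ji}$. By (2), the $a_{ji}$ are then independent Cauchy variables with scales

$$\sigma_{ji}=|d_iT_{ji}|\,|\det[w_i\ z_{ji}]|/|w_i|^2,\tag{4}$$

where $z_{ji}$ is the output of the relay.

**Proposition 2.11.** *There are positive integers $C_0,C_1$ and a length $L=O(\log n)$, independent of $k,K,L'$, such that the following regular event has probability $1-o(1)$.*

(R1) *All vectors have norm at most $n$. The inverse of the matrix formed by any two columns of a tie in an adder has norm at most $n^{C_0}$. For the two columns of a probe, it has norm at most $N^2$.*

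(R2) *Changing one bit shifts each $w_i$ and each column of the adders by at most $n^{-C_0-10}$.*

(R3) *All $\sigma_{ji}$ are at least $n^{-C_1}$.*

*On this event $|a_{ji}|\le1$. Moreover, passing from $s$ to any $s'$ changes the likelihood of any set of adders, and each scale (4), by a factor $1+o(1)$.*

*Proof.* Along a path in an adder, alternate coefficients are independent. So we can choose $C_0$ such that each inverse norm in an adder, and each product of coefficients along a path, exceeds $n^{C_0}$ with probability $O(n^{-5})$. A Gaussian $2\times2$ matrix has inverse norm above $N^2$ with probability $O(N^{-2})$.

The shift between the two completions of a source is tame. By Proposition 2.9(a) and Chernoff's bound, some $L=O(\log n)$ gives $|d_i|\le n^{-2C_0-10}$ except with probability $O(n^{-5})$. With $L$ fixed, the bound for tame products gives $C_1$. A union bound proves (R1)–(R3).

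Passing to $s'$ shifts columns by at most $n^{-C_0-9}$. By (1), rows move by $O(n^{-8})$. The adders have $O(n^2)$ vectors, so their log-likelihood changes by $O(n^{-5})$. In (4), the factor $d_iT_{ji}$ is unchanged, and (R1) controls the other factors. □

**Proposition 2.12.** *Let $p$ be the conditional law of $s$ given the view of part 1. There is a constant $c_0\in(0,1)$ such that $\max p\le2^{-c_0n}$ with probability $1-o(1)$.*

*Proof.* The law $p$ is a product over the bits. For each bit, the log-odds is the finite log-odds from Proposition 2.7 plus the log-likelihood ratio of the damper chain. By Propositions 2.8(b) and 2.9(b), it is bounded in probability, uniformly in $L$. By rotation invariance, its law does not depend on the anchors. So, for some constant $c'>0$, each bit independently has probability at least $\frac12$ that both its values have conditional probability at least $c'$. With high probability at least $n/4$ bits do, and then $\max p\le(1-c')^{n/4}$. □

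We now fix

$$\kappa=\frac{c_0}{5(C_1+4)},\qquad k=\Big\lceil\frac{\kappa n}{\log_2n}\Big\rceil,\qquad\omega=n^{-3C_1-3}.$$

Using Proposition 2.9(a), choose $L'=O(\log n)$ so that both readout chains have total gain at least $n^2/\omega$ in absolute value with probability $1-o(1)$. Let $K$ be a sufficiently large constant and put $\alpha=1/(2K+2)$. Then $N^\alpha\le\sqrt n$ for large $n$.

*Proof of Theorem 2.4(i) and (ii).* For each $s'\ne s$, the shifts $\Delta_1,\dots,\Delta_k$ are conditionally independent Cauchy variables. In particular $\Delta_1\ne0$ almost surely. Since $\bar h\cdot e\ne0$, the entry $(\bar h,r_1)$ excludes $s'$. This proves (ii).

Put $\tau=n^{-C_1-2/\kappa}$. Given (R3), the probability that $|\Delta_j|\le\tau$ for all $j\le k$ is at most $(\tau n^{C_1})^k\le4^{-n}$. So with probability $1-o(1)$, every $s'\ne s$ has $|\Delta_j|>\tau$ for some $j\le k$.

Divide the directions of lines in the plane into $\lceil M^{0.9}\rceil$ equal arcs. With probability $1-o(1)$, for every $j\le k$ and every arc, some probe $(u,b)$ on $r_j$ has $b$ in that arc and $|u\cdot e|\ge1$.

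Given a wrong completion, take $j$ with $|\Delta_j|>\tau$, and take such a probe in the arc of $r_j'$. Its two entries give $(u'-u)\cdot b=0$ and $(u'-u)\cdot r'_j=-\Delta_j\,u\cdot e$. Therefore

$$|u'-u|\ \ge\ \frac{|\Delta_j|}{|r_j|+|\Delta_j|}\cdot\frac{M^{0.9}}{\pi}\ \ge\ \frac{\tau M^{0.9}}{\pi(n+1)}\ \ge\ N^{3/4}$$

for large $K$. With high probability, two fixed pinned columns form a matrix with least singular value at least $1/n$. The product of $u'$ with one of them then exceeds $\sqrt N$ in absolute value. This proves (i). □

### 2.4. A Programmable Sampling Algorithm

Let $q\in[N^5,2N^5]$ be prime and put $Q=n^{C_1+1}$. For $j\le k$ define the integers $Y_{ji}=\lfloor qQa_{ji}\rfloor$. We call $Y\bmod q$ the *digit matrix*. It is a function of the view.

---
**Algorithm 1** Sampling with prescribed digits.
*Input:* $D\in\mathbb Z_q^{k\times n}$. *Output:* A rank-two matrix $A$.

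1: Draw all factor vectors independently from $\varphi$.
2: For each $j\le k$ and $i\le n$, redraw $b_{ji}$ until $Y_{ji}\equiv D_{ji}\pmod q$.
3: Return $A=UV^\top$.

---

Relative to the Gaussian law, the sampled vectors have density

$$\rho=\prod_{j\le k,\ i\le n}\frac{\mathbf 1[Y_{ji}\equiv D_{ji}]}{\mathbb P(Y_{ji}\equiv D_{ji}\mid\text{the vectors that are not redrawn})}.\tag{5}$$

A Cauchy variable of scale $\sigma$, reduced modulo one, has Fourier coefficients of modulus $\exp(-2\pi|m|\sigma)$. So if $\sigma_{ji}\ge n^{-C_1}/2$, the corresponding denominator in (5) is $(1+O(\exp(-n)))/q$.

This has two consequences. On (R3), Algorithm 1 makes polynomially many draws in expectation. If $D$ is uniform, its output is within $o(1)$ in total variation of a Gaussian rank-two matrix.

## 3. Hardness

Put $\ell=\sqrt n$. In the *lossy mode*, Algorithm 1 is run on

$$D=BS+E\bmod q,$$

where $B\in\mathbb Z_q^{k\times\ell}$ and $S\in\mathbb Z_q^{\ell\times n}$ are uniform and $E$ has the errors of Assumption 2.3. We show that no estimator, efficient or not, completes $A$ in this mode.

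The regular event still has probability $1-o(1)$. Indeed, (R3) involves no redrawn vector, and each individual bound in (R1) and (R2) involves at most one. Each single $D_{ji}$ is within $q^{-\ell}$ of uniform. So, given (R3) and the vectors that are not redrawn, each single $b_{ji}$ is within $2^{-\Omega(\sqrt n)}$ of Gaussian, and the union bound of Proposition 2.11 applies. Proposition 2.12 also applies, since part 1 is not redrawn.

### 3.1. The Bits Remain Hidden

Let $Z$ consist of $(B,S,E)$, the view of part 1, the view of the first $k$ adders and their probes, and the rounded entry $(\bar h,r_1)$.

**Proposition 3.1.** *In the lossy mode, with probability $1-o(1)$, the true bits have conditional probability $\pi(s\mid Z)\le2^{-c_0n/3}$.*

*Proof.* Partition $\{0,1\}^n$ into *cells* according to the value of $Ys'\in\mathbb Z^k$. With high probability all $|E_{ji}|\le n$ and all $|a_{ji}|\le1$. The residue $Ys'\equiv B(Ss')+Es'$ then takes at most $q^\ell(2n^2+1)^k$ values. Each residue has at most $(2nQ+1)^k$ lifts in the range of $Ys'$. The number of cells is thus at most

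$$q^\ell(9n^{C_1+4})^k\le2^{c_0n/4}.$$

Let $\pi_1$ be the conditional law of the bits given $(B,S,E)$ and the view of part 1 and of the first $k$ adders. Then $\pi_1(s')$ is proportional to $p(s')$ times the likelihood of these adders times $\rho$, both evaluated at the completion with bits $s'$. On the regular event, Proposition 2.11 and (5) show that the last two factors are constant in $s'$ up to $1+o(1)$. Hence $\pi_1(s)\le2p(s)$.

The cells are determined by the same data. Those of $p$-measure less than $2^{-c_0n/2}$ have total $p$-measure at most $2^{-c_0n/4}$. Therefore, with probability $1-o(1)$,

$$p(\operatorname{cell}(s))\ge2^{-c_0n/2}.$$

Now add the view of the probes, and call the new conditional law $\pi_2$. If $s'$ lies in the cell of $s$, then (3) gives $|\Delta_j|\le n/(qQ)\le N^{-5}$ for all $j\le k$. By (1) and (R1), the total log-likelihood of the probes differs between $s$ and $s'$ by $O(n^2N^{-2})=o(1)$. Thus, with probability $1-o(1)$,

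$$\pi_2(s)\le\frac{2p(s)}{p(\operatorname{cell}(s))}\le2^{1-c_0n/2}.$$

Finally, on (R1) the rounded entry lies in a fixed set of at most $2^{2\sqrt n}$ values. Except with probability $o(1)$, its value has conditional probability at least $2^{-3\sqrt n}$. Revealing it multiplies $\pi_2(s)$ by at most $2^{3\sqrt n}$. □

### 3.2. The Readout Remains Ambiguous

The payload rows depend on $v_1,v_2$ only through their Gram matrix, in the sense that the law of their observed entries does. They therefore cannot detect the reflection $e\mapsto-e$ of both columns. We show that the hidden bits leave room for this reflection.

**Proposition 3.2.** *There is a constant $c_1>0$ with the following property. In the lossy mode, any estimators $\hat s,\hat v$ computed from $Z$ and the view of the rest of $\Omega$ satisfy*

$$\mathbb P(\hat s=s)=o(1),\qquad\mathbb P\big(|\hat v-v_1|\ge|v_1|/3\big)\ge c_1-o(1).$$

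*Proof.* Let $W$ be the view of the last two adders, and put $\varepsilon=2^{-\sqrt n}$. The padding columns are independent of everything else, and we ignore them.

*Step 1: the last two adders reveal almost nothing.* Let $W^0$ be a view of these adders generated afresh from the inputs $w_i$ that correspond to the bits $0$. Given $Z$, it is independent of $s$. On the regular event, the densities of $W$ and $W^0$ agree up to $1+o(1)$. Hence $(Z,s,W)$ and $(Z,s,W^0)$ are within $o(1)$ in total variation. In particular, with high probability $W^0$ has weights $|a_{ji}|\le1$ and scales at least $\sigma_0=n^{-C_1}/2$.

*Step 2: tiny shifts are invisible.* Shift $r_{k+1},r_{k+2}$ by at most $\varepsilon$ before generating part 4. With high probability, all coefficients, partial gains and inverse norms in part 4 are at most $n^{O(1)}$. For a fixed view, (1) then shows that all its vectors move by at most $\varepsilon n^{O(1)}$, and that its likelihood changes by a factor $1+o(1)$. So the shifted and unshifted experiments can be coupled so that, with probability $1-o(1)$, the views agree and the columns $v_1$ differ by $o(1)$.

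In particular, up to $o(1)$, the whole view can be generated from $Z$, $W^0$ and the two root heights rounded to multiples of $\varepsilon$. With high probability the rounded heights lie in a fixed set of $2^{O(\sqrt n)}$ values. By Proposition 3.1,

$$\mathbb P(\hat s=s)\le2^{O(\sqrt n)}2^{-c_0n/3}+o(1)=o(1).$$

*Step 3: the root heights are locally uniform.* We use the second-moment argument of the leftover hash lemma (Håstad et al., 1999). Fix $Z$, and restrict $\pi(\cdot\mid Z)$ to strings of probability at most $2^{-c_0n/3}$. Call the restriction $\tilde\pi$. The expected discarded mass is $o(1)$.

Let $a$ be the $2\times n$ weight matrix of $W^0$, and let $\nu$ be the image of $\tilde\pi$ under $s'\mapsto as'$. Up to the discarded mass and a known translation, $\nu$ is the conditional law of the two root heights given $(Z,W^0)$.

Let $f_t$ be the uniform density on $[0,t]^2$, and let $\Psi$ be the autocorrelation of $f_\varepsilon-f_\omega$. Then

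$$\|\nu*(f_\varepsilon-f_\omega)\|_2^2=\sum_{s',s''}\tilde\pi(s')\tilde\pi(s'')\,\Psi\big(a(s'-s'')\big).$$

The function $\Psi$ is supported in $[-\omega,\omega]^2$, has integral zero, and satisfies $\|\Psi\|_1\le4$ and $\Psi(0)\le2\varepsilon^{-2}$.

Condition on all vectors generating $W^0$ except the $b_{ji}$, and suppose that the scales are at least $\sigma_0$. For $s'\ne s''$, the vector $a(s'-s'')$ has independent Cauchy coordinates of scale at least $\sigma_0$. Its density is therefore $O(\sigma_0^{-3})$-Lipschitz, and

$$\mathbb E\|\nu*(f_\varepsilon-f_\omega)\|_2^2\le2^{1-c_0n/3}\varepsilon^{-2}+O(\omega\sigma_0^{-3})=O(n^{-3}).$$

When all $|a_{ji}|\le1$, the convolution is supported in a square of side $2n+1$. By the Cauchy–Schwarz inequality, its expected $L^1$ norm is $o(1)$.

So shifting the roots by a uniform vector in $[0,\varepsilon]^2$ or in $[0,\omega]^2$ gives the same joint law of $Z$, $W$ and the shifted roots, up to $o(1)$. By Step 2, it now suffices to show

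$$\mathbb P\big(|\hat v-v_1|\ge|v_1|/2\big)\ge c_1$$

when part 4 is generated from roots shifted by an independent uniform $\zeta\in[0,\omega]^2$. We prove this even if the estimator is given $s$.

*Step 4: the reflection.* Given $s$ and the view, the height of $v_l$ is an affine function of $\zeta_l$. Its slope is the total gain $\Gamma_l$ of the chain, which is known. Reflecting both columns replaces $\zeta$ by $\zeta^*$, where

$$\zeta^*_l=\zeta_l-2(e\cdot v_l)/\Gamma_l .$$

This map is an involution that preserves Lebesgue measure. The conditional density $F$ of $\zeta$ is proportional to the product of three factors, which we compare at $\zeta$ and $\zeta^*$.

- The indicator of $[0,\omega]^2$ is unchanged with probability $1-o(1)$, since $|\zeta_l^*-\zeta_l|\le2\omega/n$ with that probability.
- The likelihood of the payload rows is unchanged, since reflections preserve $\varphi$ and absolute determinants.
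- The log-likelihood of the two amplifier chains changes by an amount bounded in probability. Indeed, their vectors are within $o(1)$ of independent Gaussians. Read backwards from $v_l$, each is a chain of dampers with input shift $-2e\cdot v_l$, so Proposition 2.9(b) applies.

Also $\mathbb P(|e\cdot v_1|\ge|v_1|/2)=\frac23$. Hence, for some constant $c_2\in(0,1)$, the event

$$\mathcal T=\{F(\zeta^*)\ge c_2F(\zeta),\ \ |e\cdot v_1|\ge|v_1|/2\}$$

has probability at least $\frac12$ for large $n$.

Let $\mathcal E$ be the event $|\hat v-v_1|\ge|v_1|/2$. On $\mathcal T$, the column $v_1$ and its reflection are at distance at least $|v_1|$. So the involution maps $\mathcal T\setminus\mathcal E$ into $\mathcal E$, and

$$\mathbb P(\mathcal E)\ge c_2\,\mathbb P(\mathcal T\setminus\mathcal E)\ge c_2\big(\tfrac12-\mathbb P(\mathcal E)\big).$$

Thus $\mathbb P(\mathcal E)\ge c_2/4$, and we take $c_1=c_2/4$. □

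### 3.3. The Reduction

*Proof of Theorem 2.4(iii).* We first run the algorithm in the lossy mode.

In each source, the two completions differ at the position $(g,x)$ by a tame variable. For large $K$, all these differences exceed $5/N$ with high probability. An output with $\|\hat A-A\|_{\max}\le2/N$ then determines $s$, given the view. By Proposition 3.2, such an output has probability $o(1)$.

Next let $m=kM$. Let $U_0,V_0\in\mathbb R^{m\times2}$ hold the payload rows and the pinned columns of the probes, and let $\hat A_0$ be the corresponding block of $\hat A$. The view contains $V_0$ and $U_0v_1$, so we may form

$$\hat U=\hat A_0V_0(V_0^\top V_0)^{-1},\qquad\hat v=\hat U^\top(U_0v_1)/m .$$

With high probability, $U_0^\top U_0$ and $V_0^\top V_0$ equal $m(I+o(1))$. In that case

$$|\hat v-v_1|\le\big(o(1)+(1+o(1))\|\hat A-A\|_F/m\big)\,|v_1| .$$

Moreover $\|A\|_F=(2\sqrt2+o(1))m$ with high probability, and $2\sqrt2/9<1/3$. By Proposition 3.2, the event $\|\hat A-A\|_F\ge\|A\|_F/9$ has probability at least $c_1-o(1)$.

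By Assumption 2.3 and a hybrid argument over the $n$ columns, $BS+E$ is computationally indistinguishable from a uniform matrix. Given $D$, a distinguisher can run Algorithm 1, pass the observed entries to the completion algorithm, and measure both errors, since it knows $A$.

This takes polynomial time. The Gaussian vectors are sampled lazily, digit by digit. Except with probability $o(1)$, polynomially many draws and digits decide all floors and roundings, and otherwise the distinguisher aborts. The slack between $1/N$ and $2/N$, and between $1/10$ and $1/9$, absorbs the numerical error of the final tests.

Both bounds therefore hold for uniform $D$, up to $o(1)$, with the thresholds $1/N$ and $1/10$. For uniform $D$, the matrix $A$ is within $o(1)$ of Gaussian. This proves (iii) with $c=c_1/2$. □

## 4. Conclusion

We have shown that, under LWE, identifiability does not imply efficient completability, even for noiseless rank-two matrices with independent Gaussian factors. The difficulty lies entirely in the mask. An efficient completion algorithm therefore needs a hypothesis on the mask beyond the fact that the observations determine the matrix.

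Our lower bound for $\Omega$ permits unrestricted access to the digits of the observations. For $\Omega^+$, one entry is limited to $N^\alpha$ binary places, because its exact value would determine the bits in the lossy mode too. We do not know whether this restriction can be removed.
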